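# Exact Limits of Bias Subtraction and Extrapolation for Gaussian Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The bias of a kernel density estimator can be lowered by subtracting derivative estimates and by extrapolating over the bandwidths $h,2h,4h,\dots$. We determine how much can be gained in this way at a point. The kernel is Gaussian, the bandwidths are nonrandom and lie between $(\log n)^7/n$ and $1$, and the density satisfies $|f^{(r)}|\le LA^r(r!)^\gamma$ for all $r$, with $\gamma\ge1/2$. Our lower bounds hold for every measurable rule, linear or not, that combines the kernel values at that point. From the estimator and its second derivative at all dyadic bandwidths in the stated range, the best maximal mean squared error has exact order $n^{-1}(\log n)^{(2\gamma-1)/4}\,2^{\sqrt{\log_2 n}/2}$. This exceeds the minimax rate by more than any power of $\log n$. From $d\le\log n$ values, consisting of consecutive even derivatives starting at order zero at freely chosen bandwidths, the exact order is $d^\gamma n^{-4d/(4d+1)}$. The rate $n^{-12/13}$ of Xie and Wu cannot be improved from their two bias reduced estimators, whereas the four values behind these estimators give exactly $n^{-16/17}$.

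**Keywords:** Kernel Density Estimation, Geometric Extrapolation, Bias Reduction, Minimax Lower Bound, Exponential Sums

## 1. Introduction

A common way to speed up a kernel density estimator is to compute it several times and combine the results. Let $X_1,\dots,X_n$ be independent with density $f$, let $\phi$ be the standard normal density, and put

$$f_h(x)=\frac1{nh}\sum_{i=1}^n\phi\Big(\frac{x-X_i}{h}\Big).$$

We ask how small the mean squared error (MSE) at a fixed point $x$ can be made by combining the values $f_h(x),f_h'(x),f_h''(x),\dots$ at several bandwidths.

Many combinations have been proposed. Article [1] cancelled the leading bias term with a linear combination of kernel estimators, and [2] did so with the geometric extrapolation $f_h^{4/3}f_{2h}^{-1/3}$. Article [3] studied kernels of any even order built from derivatives of $\phi$, and [4] compared many such constructions. Xie and Wu [5] used both devices together. They formed $\tilde f_h=f_h-\frac12h^2f_h''$, extrapolated geometrically from $\tilde f_h$ and $\tilde f_{2h}$, and stated the rate $n^{-12/13}$ for symmetric kernels. Article [6] argued that about $\log n$ nearly equal bandwidths give the rate $n^{-1}\sqrt{\log n}$ at the normal density. In Monte Carlo simulation, [7] obtained cost bounds with a factor $\exp(c\sqrt{\log(1/\varepsilon)})$ by extrapolating over geometric step sizes.

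These results concern particular rules. Lower bounds for all estimators are given in [8] for finite smoothness and in [9] for analytic densities, but they do not show what is lost by keeping only some kernel values. Articles [10] and [11] showed that linear estimators are nearly optimal for linear functionals over convex classes. Their results concern the full sample, and do not say whether a nonlinear function of given kernel values can beat every linear one. We know of no earlier lower bound for this question.

We give exact orders. A *design* $\mathcal D$ consists of distinct nonrandom bandwidths $h_j$ and positive integers $k_j$, which may depend on $n$. It supplies the values

$$f_{h_j}^{(r)}(x),\qquad 0\le r\le 2k_j-1. \tag{1.1}$$

Its *size* $d=\sum_jk_j$ counts the derivatives of even order. The odd ones are allowed in our lower bounds but are not used in our upper bounds. Fix $A,L>0$, $\gamma\ge1/2$ and $\kappa\geq1$, and write

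$$[g]=\sup_{r\ge0}\frac{\|g^{(r)}\|_\infty}{A^r(r!)^\gamma}.$$

We assume the following conditions.

1) $f$ belongs to the class $\mathcal F$ of densities with $[f]\le L$.

2) $(\log n)^7/n\le h_j\le1$ for all $j$.

3) $d\le\kappa\log n$.

The class with $\gamma=1/2$ and $A=L=1$ contains $\phi$, the test density of [5]. The case $\gamma=1$ corresponds to densities analytic in a strip. For a statistic $T$, let

$$R_n(T)=\inf_{\Phi}\ \sup_{f\in\mathcal F}E\big(\Phi(T)-f(x)\big)^2,$$

where the infimum is over all measurable $\Phi$. We write $R_n(\mathcal D)$ when $T$ is the list (1.1). This covers linear and geometric extrapolation, truncation at zero, iteration of these steps, and any bandwidth selector that uses only the values (1.1).

Section 2 proves a general lower bound for $R_n(T)$. Section 3 uses it to find the exact order for geometric sequences of bandwidths, which is our main result. Section 4 treats designs of a given size and the estimators of [5]. Section 5 discusses the assumptions.

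By translation we take $x=0$. Throughout, $n$ is sufficiently large. The positive constants $c,C$, and those implied by $\asymp$, may depend on $A,L,\gamma,\kappa$, and in Section 3 on $q$ and $k$. They never depend on $n$, $d$ or the bandwidths.

## 2. A Lower Bound for Functions of Kernel Estimators

The two densities that we compare will typically be easy to distinguish from the full sample, so the usual divergence bounds do not suffice. We must show that the kernel values cannot distinguish them.

Write $Dw(y)=yw'(y)$. We start with three inequalities that hold however close together the bandwidths are. Bounds of this type for exponential sums are due to Borwein and Erdélyi [12], and the use of translation invariance follows [13]. Crude versions are enough here.

**Lemma 2.1.** *For arbitrary positive bandwidths, let $W$ be the real span of the functions $y^re^{-y^2/(2h_j^2)}$, $0\le r\le2k_j+1$. There is an absolute constant $C$ such that, for all $w\in W$,*

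$$\|Dw\|_2\le Cd^3\|w\|_2,\qquad \|yw\|_2\le Cd\,h_{\max}\|w\|_2,\qquad \|w'\|_2\le Cd\,h_{\min}^{-1}\|w\|_2. \tag{2.1}$$

**Proof.** Let $\mathcal E$ be the span of the functions $s^re^{-s/h_j^2}$, $0\le r\le k_j$. It has dimension $N\le2d$ and is invariant under translation and differentiation. By Rolle's theorem its nonzero elements have at most $N-1$ real zeros.

Even and odd functions are orthogonal, so it suffices to treat $w=P(y^2/2)$ and $w=yP(y^2/2)$ with $P\in\mathcal E$. Put $I_\alpha=\int_0^\infty P(s)^2s^\alpha ds$. In the two cases $\|w\|_2^2$ is a constant multiple of $I_{-1/2}$ and $I_{1/2}$, respectively.

Let $\ell>0$. By Auerbach's lemma, $\mathcal E$ has a basis $P_1,\dots,P_N$ of unit vectors in $L^1[0,\ell]$ whose coordinate functionals have norm one. Some $s_0\in[0,\ell]$ satisfies $\sum_i|P_i(s_0)|\le N/\ell$. Hence $|P(s_0)|\le(N/\ell)\int_0^\ell|P|$ for all $P\in\mathcal E$, and translation gives

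$$|P(s)|\le\frac N\ell\int_{s-\ell}^{s+\ell}|P|.$$

Apply this to $P'$ and then to $P$. Since $P$ has at most $N$ monotone pieces,

$$|P'(s)|\le\frac{2N^2}{\ell}\sup_{[s-\ell,s+\ell]}|P|\le\frac{2N^3}{\ell^2}\int_{s-2\ell}^{s+2\ell}|P|.$$

For $s>0$ and $\ell=s/4$ this reads $|sP'(s)|\le32N^3\int_{1/2}^{3/2}|P(\tau s)|\,d\tau$. Minkowski's inequality in $L^2(s^{\pm1/2}ds)$ gives the first bound in (2.1).

Next list the exponents $h_j^{-2}$, with multiplicity, as $\lambda_1,\dots,\lambda_N$. The Takenaka–Malmquist functions

$$\frac{\sqrt{2\lambda_l}}{\zeta+\lambda_l}\prod_{i<l}\frac{\zeta-\lambda_i}{\zeta+\lambda_i},\qquad 1\le l\le N,$$

are the Laplace transforms of an orthonormal basis of $\mathcal E$ in $L^2(0,\infty)$. On the imaginary axis their logarithmic derivatives have modulus at most $2Nh_{\max}^2$. The Plancherel and Cauchy–Schwarz theorems give $(I_2/I_0)^{1/2}\le2N^{3/2}h_{\max}^2$.

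The same argument applies to $sP(s)$, which lies in a space of the same kind of dimension at most $2N$. Since $\log I_\alpha$ is convex in $\alpha$, we obtain

$$I_{1/2}/I_{-1/2}\le I_{3/2}/I_{1/2}\le(I_4/I_2)^{1/2}\le2(2N)^{3/2}h_{\max}^2 .$$

This proves the second bound. The third follows by applying the second to the real and imaginary parts of the Fourier transform of $w$, for which the bandwidths are $1/h_j$. □

For the rest of this section, $T=n^{-1}\sum_i\psi(X_i)$ is any finite vector of linear combinations of the values (1.1), for a design satisfying 2) and 3). We consider continuously differentiable densities $p$ such that

$$c\le(1+y^2)p(y)\le C,\qquad |Dp|\le Cp. \tag{2.2}$$

The next lemma says that a small perturbation which leaves the mean of $T$ unchanged hardly affects its law. The Cauchy–Schwarz inequality alone would give $\varepsilon\sqrt n$ on the right of (2.3).

**Lemma 2.2.** *Let $p$ satisfy (2.2). Let $g$ be even and continuous, with $|g|\le\varepsilon p$, $\int g=0$ and $\int g\psi=0$. Then every smooth, compactly supported $\Phi$ with $|\Phi|\le1$ satisfies*

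$$\Big|E_p\Big[\Phi(T)\sum_{i=1}^n\frac gp(X_i)\Big]\Big|\le C\varepsilon d^5. \tag{2.3}$$

**Proof.** We integrate by parts along a vector field tangent to the level sets of $T$. Vector fields are used to bound Fisher information in [14]. Cutting off where a Gram matrix degenerates is a standard device of Malliavin calculus; see [15].

Define $D^*v=-(ypv)'/p=-Dv-(1+Dp/p)v$. Suppose that $v,w$ are continuously differentiable away from $0$, and that $v,w,Dv,Dw$ are bounded. Since $yp(y)$ vanishes at $0$ and at $\pm\infty$,

$$E_p[v\,Dw]=E_p[w\,D^*v]. \tag{2.4}$$

Put $s=g/p$ and

$$v(y)=-\frac1{yp(y)}\int_0^yg.$$

Then $D^*v=s$. Since $\int_0^\infty g=0$, (2.2) gives $|\int_0^yg|\le C\varepsilon\min(|y|,1/|y|)$. Thus $|v|\le C\varepsilon$, and the equation $D^*v=s$ then gives $|Dv|\le C\varepsilon$.

Let $\mathbf e$ be a vector whose entries form an orthonormal basis, in $L^2(p)$, of the span of the entries of $D\psi$. This span lies in $W$ and has dimension at most $2d$. By (2.4),

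$$E[v\mathbf e]=0,\qquad E[D^*\mathbf e]=0.$$

For $w\in W$ we have $\|w\|_2^4\le\int w^2p\int w^2/p$, so (2.1) and (2.2) give $\|w\|_2\le Cd\|w\|_{L^2(p)}$. Using (2.1) again, together with $\|w\|_\infty^2\le\|w\|_2\|w'\|_2$, we find

$$E|\mathbf e|^2\le2d,\qquad E|D\mathbf e|^2+E|D^*\mathbf e|^2\le Cd^9,\qquad \Lambda:=\sup|\mathbf e|^2\le\frac{Cd^3}{h_{\min}}. \tag{2.5}$$

Conditions 2) and 3) imply $n/(d^2\Lambda)\ge c(\log n)^2$.

A subscript $i$ now denotes evaluation at, or differentiation in, $X_i$. Set

$$\Gamma=\frac1n\sum_i\mathbf e_i\mathbf e_i^\top,\qquad V=\frac1n\sum_iv_i\mathbf e_i.$$

Then $E|V|^2\le C\varepsilon^2d/n$. Each entry of $\mathbf e\mathbf e^\top$ has absolute value and variance at most $\Lambda$. Bernstein's inequality, applied entrywise, gives for the Frobenius norm

$$\Pr\big(\|\Gamma-I\|_F>1/4\big)\le8d^2\exp\big(-cn/(d^2\Lambda)\big)\le C/n. \tag{2.6}$$

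Fix a smooth function $\chi_0$ with values in $[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Put $\chi=\chi_0(\|\Gamma-I\|_F)$ and $M=\chi\Gamma^{-1}$, with $M=0$ where $\chi=0$. In operator norm,

$$\|M\|\le2,\qquad |D_i\chi|+\|D_iM\|\le\frac Cn|\mathbf e_i|\,|(D\mathbf e)_i|\,\mathbf 1\{\operatorname{tr}\Gamma\le3d\}. \tag{2.7}$$

The vector field is $U_i=\chi v_i-\mathbf e_i^\top MV$. It satisfies

$$\sum_iU_i\mathbf e_i=n\chi V-n\Gamma MV=0,$$

and therefore $\sum_iU_iD_i\Phi(T)=0$. Applying (2.4) in each coordinate gives $E[\Phi(T)\sum_iD_i^*U_i]=0$. The left side of (2.3) is thus at most $E|\sum_i(s_i-D_i^*U_i)|$. By the product rule,

$$\begin{aligned}\sum_i(s_i-D_i^*U_i)={}&(1-\chi)\sum_is_i+\sum_iv_iD_i\chi+\Big(\sum_i(D^*\mathbf e)_i\Big)^{\!\top}MV\\&-\sum_i\mathbf e_i^\top(D_iM)V-\sum_i\mathbf e_i^\top MD_iV .\end{aligned}$$

We bound the expected absolute values of these five terms using (2.5)–(2.7).

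- The first is at most $(C/n)^{1/2}(n\varepsilon^2)^{1/2}\le C\varepsilon$.
- The second is at most $C\varepsilon E(|\mathbf e||D\mathbf e|)\le C\varepsilon d^5$.
- The third is at most $2(nE|D^*\mathbf e|^2)^{1/2}(E|V|^2)^{1/2}\le C\varepsilon d^5$.
- The fourth is bounded pointwise by $C(\Lambda d)^{1/2}\big(n^{-1}\sum_i|(D\mathbf e)_i|^2\big)^{1/2}|V|$. Its expectation is at most $C\varepsilon d^5(\Lambda d/n)^{1/2}\le C\varepsilon d^5$.
- Since $nD_iV=(Dv)_i\mathbf e_i+v_i(D\mathbf e)_i$, the fifth is at most $C\varepsilon E(|\mathbf e|^2+|\mathbf e||D\mathbf e|)\le C\varepsilon d^5$.

Adding these bounds proves (2.3). □

We now compare a smooth perturbation $g$ with a second function $b$ that is too small to detect but need not be smooth. Put

$$\mathcal N(g)=[g]+\sup_y\,(1+y^2)\big(|g(y)|+|Dg(y)|\big).$$

**Theorem 2.1.** *Under 1), 2) and 3), there is a constant $c_*>0$ with the following property. Let $g$ and $b$ be even continuous functions with $\int g=\int b=0$ and $\int(g-b)\psi=0$. Suppose that*

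$$\mathcal N(g)\le c_*d^{-5},\qquad \sup_y\,(1+y^2)|b(y)|\le c_*d^{-5},\qquad n\int(1+y^2)b^2\,dy\le c_*. \tag{2.8}$$

*Then $R_n(T)\ge g(0)^2/8$. If $g=b$, the bound also holds with $T$ replaced by the whole sample.*

**Proof.** Let $p_0$ be the convolution of the standard Cauchy density with the $N(0,\sigma^2)$ density. It satisfies (2.2). For a standard normal variable $Z$, Fourier inversion gives

$$\|p_0^{(r)}\|_\infty\le\sigma^{-r-1}E|Z|^r\le\sigma^{-r-1}\sqrt{r!}.$$

Fix $\sigma$ so large that $[p_0]\le L/2$. For small $c_*$, the functions $p_\theta=p_0+\theta g$, $0\le\theta\le1$, belong to $\mathcal F$ and satisfy (2.2) with constants independent of $c_*$.

For $\Phi$ as in Lemma 2.2,

$$\frac d{d\theta}E_{p_\theta}\Phi(T)=E_{p_\theta}\Big[\Phi(T)\sum_i\frac{g-b}{p_\theta}(X_i)\Big]+E_{p_\theta}\Big[\Phi(T)\sum_i\frac b{p_\theta}(X_i)\Big].$$

In absolute value, the first term is at most $Cc_*$ by Lemma 2.2, and the second is at most $(n\int b^2/p_\theta)^{1/2}\le C\sqrt{c_*}$. Choose $c_*$ so that these bounds sum to at most $1$. The laws of $T$ under $p_0$ and $p_1$ then have total variation distance at most $1/2$, so their minimum has mass at least $1/2$.

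Every real $t$ satisfies $(t-p_0(0))^2+(t-p_1(0))^2\ge g(0)^2/2$. Integrating against that minimum, as in Le Cam's method, proves the bound. If $g=b$, the first term vanishes and the argument applies to any function of the sample. □

## 3. Extrapolation over a Geometric Sequence of Bandwidths

For a bounded continuous function $g$, let $u_g(t)=Eg(\sqrt t\,Z)$, and write $t_j=h_j^2$. By the heat equation, $\hat u(t)=f_{\sqrt t}(0)$ satisfies

$$\hat u^{(r)}(t)=2^{-r}f_{\sqrt t}^{(2r)}(0),\qquad E\hat u^{(r)}(t)=u_f^{(r)}(t)=2^{-r}Ef^{(2r)}(\sqrt t\,Z).$$

The target is $u_f(0)$. The *Hermite extrapolation* of a design is the value at $0$ of the polynomial of degree less than $d$ that interpolates $\hat u$ at each $t_j$ with multiplicity $k_j$. By the interpolation remainder formula, its bias satisfies

$$|\mathrm{Bias}|\le\frac{\|u_f^{(d)}\|_\infty}{d!}\prod_jt_j^{k_j}\le L\,(C_0d^{2\gamma-1})^d\prod_jh_j^{2k_j},\qquad C_0=2^{2\gamma-1}eA^2. \tag{3.1}$$

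For even $g$ and $b$, and the full list (1.1), the condition $\int(g-b)\psi=0$ becomes

$$u_g^{(r)}(t_j)=u_b^{(r)}(t_j)\quad\text{for all }j\text{ and }0\le r<k_j. \tag{3.2}$$

The next two lemmas supply the functions $g$ and $b$. For an integer $N\ge1$, put

$$a=\tfrac19\min(A^2,4^{1-2\gamma})\,N^{2\gamma-1},\qquad z(t)=\frac{at}{1+at}. \tag{3.3}$$

Let $|P|_1$ denote the sum of the absolute values of the coefficients of a polynomial $P$.

**Lemma 3.1.** *For each real polynomial $P$ of degree at most $N$ there is an even function $g_P$ such that*

$$u_{g_P}(t)=\frac{P(z(t))}{\sqrt{1+at}},\qquad g_P(0)=P(0),\qquad \int g_P=\sqrt{\frac{2\pi}a}\,P(1),\qquad \mathcal N(g_P)\le C^N|P|_1 .$$

**Proof.** By linearity it suffices to treat $P(z)=z^l$ with $l\le N$. Take

$$g(y)=\frac{(ay^2/2)^l}{(1/2)_l}\,e^{-ay^2/2},\qquad (1/2)_l=\prod_{i=1}^l\big(i-\tfrac12\big).$$

The three identities follow from the gamma integral.

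We have $(1/2)_l\ge2^{-l}l!$, and $s^l\le2^ll!\,e^{s/2}$ for $s\ge0$. Hence, for complex $y$ with $\sqrt a\,y=\xi+\mathrm i\eta$,

$$|g(y)|\le4^l\exp(-\xi^2/4+3\eta^2/4).$$

For $r\ge1$, Cauchy's estimate on circles of radius $\sqrt{r/a}$ gives $\|g^{(r)}\|_\infty\le4^l(3\sqrt a)^r\sqrt{r!}$, and this also holds for $r=0$. Therefore

$$[g]\le4^l\sup_r\,(N^r/r!)^{\gamma-1/2}\le C^N.$$

The remaining part of $\mathcal N(g)$ is at most $C^N$ because $Dg=(2l-ay^2)g$, $|g|\le4^le^{-ay^2/4}$ on the real line, and $a\ge c$. □

**Lemma 3.2.** *Fix $q>1$ and an integer $k\ge1$. There are even continuous functions $w_0,\dots,w_{k-1}$ with $|w_r(y)|\le C/(1+y^2)$ and $\int w_r=0$, such that*

$$u_{w_r}^{(i)}(q^{2l})=\mathbf 1\{l=0,\ i=r\},\qquad l\in\mathbb Z,\quad 0\le i<k.$$

**Proof.** Consider the Blaschke product

$$B(\zeta)=\prod_{l\ge1}\frac{q^{2l}-\zeta}{q^{2l}+\zeta}\cdot\frac{\zeta-q^{-2l}}{\zeta+q^{-2l}}.$$

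It is analytic off $(-\infty,0]$, and its zeros are the points $q^{2l}$, $l\ne0$. In the sector $|\arg\zeta|\le3\pi/4$, the factor with zero $\lambda$ has modulus at most $1+C\min(|\zeta|/\lambda,\lambda/|\zeta|)$. So $B$ is bounded in this sector.

For a real polynomial $Q$ of degree less than $k$, put

$$G(\zeta)=\frac{\zeta\,Q(\zeta)B(\zeta)^k}{(1+\zeta)^{k+2}}.$$

In the sector, $G(\zeta)=O(\min(|\zeta|,|\zeta|^{-2}))$. By the Paley–Wiener theorem, $G$ is the Laplace transform of the real, bounded, continuous function

$$\omega(s)=\frac1{2\pi \mathrm i}\int_{\mathrm i\mathbb R}G(\zeta)e^{\zeta s}\,d\zeta.$$

Moving the contour to the rays $\arg\zeta=\pm3\pi/4$ shows that $\omega(s)=O(s^{-2})$ as $s\to\infty$.

The function $w(y)=\frac12|y|\,\omega(y^2/2)$ is therefore $O((1+y^2)^{-1})$, and $\int w(y)e^{-\zeta y^2/2}dy=G(\zeta)$ for $\zeta>0$. It follows that $\int w=0$ and $u_w(t)=(2\pi t)^{-1/2}G(1/t)$. Thus $u_w$ vanishes to order $k$ at each $q^{2l}$ with $l\ne0$.

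Since $B(1)\ne0$, the linear map $Q\mapsto(u_w^{(i)}(1))_{i<k}$ is injective, and hence onto $\mathbb R^k$. Choose $Q$ to give each unit vector in turn. □

**Theorem 3.1.** *Fix $q>1$ and an integer $k\ge1$. For $h>0$, let $\mathcal G$ be the design that consists of all bandwidths $hq^j$, $j\in\mathbb Z$, satisfying 2), each with $k_j=k$. Under 1), uniformly in $h$,*

$$R_n(\mathcal G)\asymp\frac{(\log n)^{(2\gamma-1)/4}}{n}\,\exp\sqrt{\frac{\log q\,\log n}{2k}}. \tag{3.4}$$

*This order is attained by a Hermite extrapolation that uses $O(\sqrt{\log n})$ of the bandwidths.*

**Proof.** Condition 3) holds with $\kappa$ depending on $q$ and $k$. Define $\mu>0$ by $q^{2k\mu^2}=n$. The right side of (3.4) is of order $\mu^{\gamma-1/2}q^\mu/n$.

*Upper bound.* Let $m=\lceil\mu\rceil$, and fix $0<c_0\le1$ with $qC_0c_0^2\le1$. Let $H$ be the largest bandwidth of $\mathcal G$ not exceeding $c_0(km)^{1/2-\gamma}$. Use the Hermite extrapolation at $H,H/q,\dots,H/q^{m-1}$, all of which satisfy 2). By (3.1),

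$$|\mathrm{Bias}|\le L\,(qC_0c_0^2)^{km}q^{-km^2}\le Ln^{-1/2}.$$

Let $\Pi$ be the interpolating polynomial. The residues of $\Pi(t)/\{t\prod_i(1-t/t_i)^k\}$ sum to zero, where the product runs over the $m$ nodes. Hence

$$\Pi(0)=\sum_j\sum_{r<k}\alpha_{jr}\,t_j^r\hat u^{(r)}(t_j),\qquad \alpha_{jr}=-\frac1{2\pi\mathrm i\,r!}\oint_{|\zeta-1|=\eta}\frac{(\zeta-1)^r\,d\zeta}{\zeta\prod_i(1-\zeta t_j/t_i)^k},$$

with $\eta=(1-q^{-2})/2$. On this circle,

$$\prod_i|1-\zeta t_j/t_i|\ge\eta\prod_{l\ge1}\big(1-(1+\eta)q^{-2l}\big)\min\big\{1,(1-\eta)q^{2l}-1\big\}>0 .$$

So $|\alpha_{jr}|\le C$, uniformly in $m$. The standard deviation of $t_j^r\hat u^{(r)}(t_j)$ is at most $C(nh_j)^{-1/2}$. Summing this geometric series gives

$$\operatorname{Var}\Pi(0)\le\frac{Cq^m}{nH}\le\frac{C\mu^{\gamma-1/2}q^\mu}{n}.$$

*Lower bound.* Take $N=\lceil2k\mu\rceil+1$ in (3.3). For a positive integer constant $m_0$ and a constant $0<c_1\le1$, both chosen below, now put

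$$m=\lfloor\mu\rfloor-m_0-1,\qquad \beta=a^{-1/2}q^{-m},\qquad \delta=\Big(\frac{c_1}{n\beta}\Big)^{1/2}.$$

Call a bandwidth of $\mathcal G$ *large* if it is at least $\beta$, and *small* otherwise. The number of large bandwidths is at most $1+m+\frac12\log_qa\le2\mu$. Hence the polynomial

$$P(z)=\delta(1-z)\prod_{h_j\text{ large}}\Big(1-\frac z{z(t_j)}\Big)^k$$

has degree at most $N$. Let $g=g_P$. Then $g(0)=\delta$, $\int g=0$, and

$$u_g(t)=\delta(1+at)^{-3/2}\prod_{h_j\text{ large}}\Big(\frac{1-t/t_j}{1+at}\Big)^k. \tag{3.5}$$

We first bound $\mathcal N(g)$. Number the large bandwidths in increasing order by $i=0,1,\dots$. Then $at_i\ge q^{2(i-m)}$, so

$$1+1/z(t_i)=2+1/(at_i)\le3\max(1,q^{2(m-i)}).$$

Also $\delta\le a^{1/4}q^{m/2-k\mu^2}$ and $(m+1)^2\le\mu(\mu-m_0)$. Consequently

$$|P|_1\le2\cdot3^N\delta\,q^{km(m+1)}\le2\cdot3^Na^{1/4}q^{k(m+1)^2-k\mu^2}\le2\cdot3^Na^{1/4}q^{-km_0\mu}.$$

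Lemma 3.1 gives $\mathcal N(g)\le(C_1q^{-km_0})^\mu$, where $C_1$ depends on neither $m_0$ nor $c_1$. Fix $m_0$ so that $C_1q^{-km_0}\le1/2$. Since $d=O(\mu^2)$, the first condition in (2.8) holds for large $n$.

We next construct $b$. On the complex disc $|t|\le2\beta^2$ we have $|at|\le2q^{-2m}=o(1/N)$ and

$$\prod_{h_j\text{ large}}|1-t/t_j|\le\prod_{i\ge0}(1+2q^{-2i}).$$

By (3.5), $|u_g|\le C\delta$ on this disc. Cauchy's estimate gives $|t_j^ru_g^{(r)}(t_j)|\le C\delta$ for every small $h_j$ and every $r<k$. Define

$$b(y)=\sum_{h_j\text{ small}}\ \sum_{r<k}t_j^r\,u_g^{(r)}(t_j)\,w_r(y/h_j). \tag{3.6}$$

Then $\int b=0$. Rescaling $w_r(y)$ to $w_r(y/h_j)$ changes $u_{w_r}(t)$ to $u_{w_r}(t/t_j)$. By Lemma 3.2, (3.2) therefore holds at the small bandwidths. At the large bandwidths both sides of (3.2) vanish.

Finally, $\sup(1+y^2)|b|\le Cd\delta=o(d^{-5})$, and Minkowski's inequality gives

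$$n\int(1+y^2)b^2\,dy\le Cn\delta^2\Big(\sum_{h_j\text{ small}}\sqrt{h_j}\Big)^2\le Cn\delta^2\beta=Cc_1.$$

Choose $c_1$ so that this is at most $c_*$. Theorem 2.1 yields

$$R_n(\mathcal G)\ge\delta^2/8\asymp\mu^{\gamma-1/2}q^\mu/n.\qquad\square$$

**Remark 3.1.** The operations of [2] correspond to $q=2$, $k=1$, and those of [5] to $q=k=2$. When extrapolation is carried as far as possible, adding the second derivative divides the exponent in (3.4) by exactly $\sqrt2$. No fixed $q$ and $k$ give a risk of order $(\log n)^C/n$.

**Remark 3.2.** If $A\ge1$, all our lower bounds also hold over the densities with $[f-\phi]\le L$, however small the fixed number $L$ is. It suffices to replace $p_0$ in Theorem 2.1 by $(1-\eta)\phi+\eta p_0$ with a small fixed $\eta>0$. Thus the limitation is present in every such neighbourhood of the normal density.

## 4. Extrapolation from a Given Number of Kernel Values

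We now let the bandwidths and the numbers of derivatives be chosen freely, and fix only the size of the design.

**Theorem 4.1.** *Under 1), uniformly over integers $1\le d\le\log n$,*

$$\inf_{\mathcal D}R_n(\mathcal D)\asymp d^\gamma n^{-4d/(4d+1)},$$

*where the infimum is over all designs of size $d$ that satisfy 2).*

**Proof.** *Upper bound.* Fix $0<c_0\le1$ with $C_0c_0^2\le1$. Use the single bandwidth $h=c_0d^{1/2-\gamma}n^{-1/(4d+1)}$ with $k_1=d$. The Hermite extrapolation is then the Gaussian-based kernel estimator of [3]. By (3.1), its bias is at most $Ln^{-2d/(4d+1)}$.

Its scaled kernel has Fourier transform

$$e^{-h^2\xi^2/2}\sum_{r<d}\frac{(h^2\xi^2/2)^r}{r!}=\Pr(Y>h^2\xi^2/2),$$

where $Y$ has the gamma distribution with shape $d$ and unit scale. This function lies in $[0,1]$ and has integral $2E\sqrt{2Y}/h\le2\sqrt{2d}/h$. By Plancherel's theorem the variance is at most $L\sqrt{2d}/(\pi nh)$, which has the required order.

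*Lower bound.* Fix a design, and put $\tau=c_1n^{1/(4d+1)}$, where $c_1>0$ is a small constant.

Suppose first that $\tau\ge2$. Take $N=d+1$ in (3.3). With a constant $0<c_2\le1$, set

$$\rho=d\tau^2,\qquad \Omega=\sqrt{2a\rho},\qquad \delta=\sqrt{c_2\Omega/n},\qquad F(z)=\int_0^1e^{-\rho s^2z}\,ds.$$

Note that $F(1)\le\sqrt{\pi/(4\rho)}<1/2$. Define

$$b(y)=\delta e^{-ay^2/2}\Big(\frac{\sin\Omega y}{\Omega y}-F(1)\Big).$$

Writing the quotient as $\int_0^1\cos(\Omega sy)\,ds$ and computing Gaussian integrals, we obtain

$$\int b=0,\qquad u_b(t)=\frac{\delta\{F(z(t))-F(1)\}}{\sqrt{1+at}}.$$

Moreover, $\sup(1+y^2)|b|\le C\delta$ and

$$n\int(1+y^2)b^2\,dy\le Cn\delta^2\big(\Omega^{-1}+F(1)^2a^{-1/2}\big)\le Cc_2.$$

Fix $c_2$ so that this is at most $c_*$.

Let $P$ be the polynomial of degree at most $d+1$ that interpolates $\delta\{F-F(1)\}$ at $0$, at each $z(t_j)$ with multiplicity $k_j$, and at $1$. Then $g=g_P$ satisfies (3.2), $\int g=0$ and $g(0)\ge\delta/2$.

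Since $\rho\ge d$, every divided difference of order $l\le d$ of the interpolated function on $[0,1]$ is bounded by $\delta\rho^l/l!\le\delta(e\tau^2)^d$. The divided difference of order $d+1$ is the difference of two of order $d$, because the extreme nodes are $0$ and $1$. Newton's formula gives $|P|_1\le C\delta(2e\tau^2)^d$. By Lemma 3.1,

$$\mathcal N(g)+\sup(1+y^2)|b|\le C^d\delta\tau^{2d}\le C^d(2ad)^{1/4}c_1^{2d+1/2}.$$

Fix $c_1$ so that this is at most $c_*d^{-5}$ for every $d\ge1$. Theorem 2.1 now gives

$$R_n(\mathcal D)\ge\delta^2/32\asymp d^\gamma n^{-4d/(4d+1)}.$$

Suppose next that $\tau<2$. Then $d^\gamma n^{-4d/(4d+1)}\le C(\log n)^\gamma/n$, and the usual two-point bound for the whole sample suffices. Let $w$ be a real even Schwartz function with $w(0)=1$ whose Fourier transform is supported in $1/2\le|\xi|\le1$. Take

$$\Omega=A\Big(\frac{\log n}{4\gamma}\Big)^\gamma,\qquad \delta=\sqrt{c\,\Omega/n},\qquad g(y)=b(y)=\delta w(\Omega y).$$

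Since $\|g^{(r)}\|_\infty\le C\delta\Omega^r$, we have

$$\mathcal N(g)\le C\delta\exp\{\gamma(\Omega/A)^{1/\gamma}\}=C\delta n^{1/4}=o((\log n)^{-5}).$$

Also $\int(1+y^2)b^2\,dy\le C\delta^2/\Omega$, so (2.8) holds for small $c$. By Theorem 2.1, every estimator has maximal MSE at least $\delta^2/8\asymp(\log n)^\gamma/n$. □

**Remark 4.1.** The last paragraph and the case $d=\lfloor\log n\rfloor$ recover the unrestricted minimax order $(\log n)^\gamma/n$; compare [9]. For $d\le\log n$, the best design of size $d$ attains this order if and only if $d\asymp\log n$. For $\gamma=1/2$ it is the order found in [6].

We finally return to the estimators $\tilde f_h=f_h-\frac12h^2f_h''$ and $\tilde f_{2h}=f_{2h}-2h^2f_{2h}''$ of [5].

**Theorem 4.2.** *Under 1), with the infima taken over all $h$ such that $h$ and $2h$ satisfy 2),*

$$\inf_hR_n\big(\tilde f_h(x),\tilde f_{2h}(x)\big)\asymp n^{-12/13},\qquad \inf_hR_n\big(f_h(x),f_h''(x),f_{2h}(x),f_{2h}''(x)\big)\asymp n^{-16/17}.$$

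*The second order is attained, with $h=n^{-1/17}$, by*

$$\frac{16}{27}f_h(x)+\frac{11}{27}f_{2h}(x)-\frac89h^2f_h''(x)-\frac29h^2f_{2h}''(x). \tag{4.1}$$

**Proof.** The estimator (4.1) is the Hermite extrapolation for the bandwidths $h,2h$ with $k_1=k_2=2$. Its bias is $O(h^8)$ by (3.1), and its variance is $O(1/(nh))$. The matching lower bound is Theorem 4.1 with $d=4$.

For the first statement, note that $E\tilde f_{\sqrt t}(0)=u_f(t)-tu_f'(t)$. By Taylor's formula, $(16\tilde f_h-\tilde f_{2h})/15$ has bias $O(h^6)$. Its variance is $O(1/(nh))$, so $h=n^{-1/13}$ gives the upper bound.

For the lower bound take $N=4$ in (3.3), so that $a\le1/9$. The condition $\int(g-b)\psi=0$ now says that $u=u_g-u_b$ satisfies

$$u(t)=tu'(t)\quad\text{at }t=h^2\text{ and }t=4h^2. \tag{4.2}$$

If $h\le n^{-1/13}$, let $g=g_P$ with $P(z)=\delta(1-z)$ and $\delta=cn^{-6/13}$. Define $b$ by (3.6) with $q=k=2$, summing over both bandwidths. Then (4.2) holds, and $n\int(1+y^2)b^2\,dy\le Cn\delta^2h\le Cc^2$. For small $c$, Theorem 2.1 gives the lower bound $\delta^2/8$.

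If $h>n^{-1/13}$, let $b=0$ and $g=g_P$, where

$$P(z)=c(1-z)\Big(\frac za-h^2(1-z)\Big)^2\Big(\frac za-\sigma h^2(1-z)\Big),\qquad \sigma=4+\frac4{\frac53-\frac92z(4h^2)}.$$

Since $z(4h^2)\le1/9$, we have $6\le\sigma\le8$. Lemma 3.1 gives

$$u_g(t)=c(1+at)^{-9/2}(t-h^2)^2(t-\sigma h^2).$$

This function has a double zero at $h^2$. At $t=4h^2$,

$$\frac{tu_g'(t)}{u_g(t)}=-\frac92z(4h^2)+\frac83-\frac4{\sigma-4}=1.$$

So (4.2) holds. Since $|P|_1\le Cc$, Theorem 2.1 applies for small $c$. It gives the lower bound $(c\sigma h^6)^2/8$, which is at least a constant multiple of $n^{-12/13}$. □

Table 1 collects the exact orders for $\gamma=1/2$. The first two rows follow from (3.1) and Theorem 4.1.

**Table 1.** Best order of the maximal MSE over all measurable rules, with bandwidths subject to 2).

| Values available at $x$ | Exact order |
|---|---|
| $f_h$ | $n^{-4/5}$ |
| $f_h,f_{2h}$, or $f_h,f_h''$ | $n^{-8/9}$ |
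| $\tilde f_h,\tilde f_{2h}$ | $n^{-12/13}$ |
| $f_h,f_h'',f_{2h},f_{2h}''$ | $n^{-16/17}$ |
| $f_{2^jh}$ for all admissible $j$ | $n^{-1}2^{\sqrt{(\log_2n)/2}}$ |
| $f_{2^jh},f_{2^jh}''$ for all admissible $j$ | $n^{-1}2^{\sqrt{\log_2n}/2}$ |
| the whole sample | $n^{-1}\sqrt{\log n}$ |

## 5. Concluding Remarks

For the Gaussian kernel and bandwidths satisfying 2), we have found the exact order of the maximal pointwise risk that bias subtraction and extrapolation can reach over $\mathcal F$. In each setting a linear rule attains that order, so no nonlinear rule, geometric or otherwise, improves it. Rules that also use kernel values at other points, such as cross-validation, are outside our results.

Some lower limit on the bandwidths is needed in Theorem 3.1, although the exponent $7$ is only what our proof requires. Indeed, $-2h^2\log f_h(x)\to\min_i(X_i-x)^2$ as $h\to0$. An infinite sequence of bandwidths tending to zero therefore reveals the smallest distance $|X_i-x|$. Subtracting its contribution and repeating reveals all the distances, and from these the minimax estimator of Remark 4.1 can be computed.

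Some restriction on the kernel is needed as well. Let $G_\sigma$ be the Gaussian-based kernel of order $2r\ge4$ at scale $\sigma$. Let $\ell(y)=2^{-1/2}e^{-\sqrt2|y|}$, and put $K=G_\sigma*\ell$. For small $\sigma$,

$$\Big|\frac{K(y)}{\ell(y)}-1\Big|\le\int|G_1(s)|\big(e^{\sqrt2\sigma|s|}-1\big)\,ds<1.$$

So $K$ is a smooth positive kernel with variance one, and Fourier transformation shows that $K-\frac12K''=G_\sigma$. With this kernel, the single bias subtraction of [5] already has order $2r$. Which other fixed kernels obey (3.4) remains open.
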